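# The Complexity of Computing the Nearest Polynomial with All Roots Constrained

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest change of coefficients that puts one root of a polynomial on a line or a circle can be found in polynomial time. We determine the complexity of constraining all roots. Let $S$ be a fixed nonempty closed semialgebraic subset of the plane, defined over the rationals. Computing the Euclidean distance from a monic polynomial to the monic polynomials with all roots in $S$, to a precision given in binary, takes polynomial time if $S$ is finite or the whole plane. It is NP-hard for every other $S$. The same holds for real coefficients if $S$ is symmetric about the real axis. In particular, the nearest Hurwitz, Schur, and real-rooted polynomials are NP-hard to find.

If $S\neq\mathbb C$ has interior points, the distance in any $l^p$-norm is NP-hard to approximate within $2^{L^{1-\epsilon}}$, where $L$ is the input length. This holds even if only one root, or one conjugate pair, lies outside $S$. In contrast, for the real line, and for compact nonsingular algebraic curves with complex coefficients, we give polynomial-time algorithms whose approximation factor depends only on the degree and norm of the input, up to an arbitrarily small additive error. Our reductions use long coefficients, and we do not claim strong NP-hardness.

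## 1 Introduction

A stability domain gives rise to two nearness problems. In the analysis of a system, one asks how far a stable polynomial is from instability. In design and identification, one asks how little an unstable polynomial must be changed to become stable.

The first question concerns a single root. Hitz and Kaltofen [9], building on Karmarkar and Lakshman [11], answered it in polynomial time for the $l^2$-norm and a wide class of domains. Other norms were treated in [10, 20, 19]. The second question constrains all roots at once. Numerical methods were proposed by Moses and Liu [17] and by Orbandexivry, Nesterov, and Van Dooren [18], without a polynomial bound for reaching a global minimum. We know of no earlier result that settles its complexity, or that of finding the nearest real-rooted polynomial. In this paper we classify the problem for all closed semialgebraic loci.

The closest hardness results concern stable members of affine families. One affine constraint on the coefficients can be handled explicitly [4], while stabilization with bounded gains is NP-hard [5]. Recently Löfberg [14] proved it NP-hard to decide whether an affine family contains a Hurwitz polynomial, and deduced the hardness of static output feedback (see also [1, 13]). Those reductions choose the directions of perturbation. In a nearness problem all coefficients may move and the norm is fixed, so the entire instance has to be encoded in one polynomial.

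Our method is to concentrate the roots near one boundary point of the locus. After rescaling, a small ball of polynomials then looks like a family with fixed leading coefficients and free trailing ones. Such families go back to Chebotarev's continuation problem (see [16]). They were studied by Arnold [2], Givental [8], and Kostov [12] for real roots, and by Debus, Riener, and Schabert [6] for a half-plane. We show that they are already hard. As in [14], we place small gadgets along the boundary and compare roots by Rouché's theorem. The new step is to make additional boundary roots dictate the directions of perturbation.

Section 2 states the classification. Sections 3 and 4 treat domains, and section 5 treats curves, including an approximation algorithm for the real line. Section 6 extends this algorithm to other curves. It also shows that the real Hurwitz polynomials with given leading coefficients can form a disconnected set, which answers a question in [6].

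## 2 Preliminaries

We write $\mathbf i$ for the imaginary unit and $\|q\|$ for the $l^2$-norm of the coefficient vector of $q$. The polynomials $\bar q$, $\Re q$, $\Im q$ are formed coefficient-wise.

A *locus* is a nonempty closed semialgebraic set $S\subset\mathbb C=\mathbb R^2$ defined over $\mathbb Q$. It is fixed, and not part of the input. In the *complex case* coefficients are complex. In the *real case* they are real, and $S$ is assumed symmetric about the real axis. For monic $f$ of degree $n$, let

$$\rho_S(f)=\inf\{\|f-g\| : g \text{ monic of degree } n \text{ with all roots in } S\}.$$

**Problem 1** *Given a monic $f$ with (Gaussian) rational coefficients and a rational $\tau>0$, all in binary, compute $\rho_S(f)$ with error at most $\tau$.*

**Theorem 1** *In both the complex and the real case, problem 1 is solvable in polynomial time if $S$ is finite or $S=\mathbb C$. It is NP-hard for every other locus.*

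PROOF: For $S=\mathbb C$ the distance is zero. For finite $S$ there are at most $(n+1)^{|S|}$ candidates $g$. Any other locus is covered by theorem 3 if it has interior points, and by theorem 4 if it has none. □

**Estimates.** Our reductions start from the NP-complete problem PARTITION [7]. An instance consists of positive integers $a_1,\dots,a_m$, $m\ge3$, of total bit length $\ell$. A *solution* is a vector $\sigma\in\{\pm1\}^m$ with $\sum\sigma_ja_j=0$. Let $\omega=\prod_{j=1}^m(x-j)$. By Lagrange's formula, a polynomial $h$ of degree less than $m$ satisfies

$$\deg h\le m-2\iff\sum_j h(j)/\omega'(j)=0. \tag{1}$$

We use $O$ and $\Omega$ in a coarse sense. Here $U=O(V)$ means $|U|\le2^{p(\ell)}V$, and $U=\Omega(V)$ means $|U|\ge2^{-p(\ell)}V$, for a polynomial $p$ that does not depend on the instance. If $U$ is a polynomial, the bound refers to its norm.

Each construction has a small parameter, and its estimates are uniform in that parameter. The parameter is finally set to $2^{-q(\ell)}$ for a sufficiently large polynomial $q$. In later constructions it counts as $\Omega(1)$.

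All degrees in the reductions are at most $80m$. Hence, for data of size $O(1)$, Taylor shifts, Newton's identities, and Hermite interpolation at nodes $\Omega(1)$ apart magnify errors by $O(1)$. A perturbation of size $e\le1$ moves the roots of a monic $O(1)$ polynomial of degree $n$ by $O(e^{1/n})$. Nonzero algebraic numbers of polynomial degree and bit size are both $O(1)$ and $\Omega(1)$ (see [3]). We call data *computable* if $b$ bits can be obtained in time polynomial in $\ell+b$.

**Charts.** Let $S$ be infinite and different from $\mathbb C$. By cylindrical decomposition [3], near all but finitely many of its points, $\partial S$ is the graph of an analytic algebraic function over one of the axes. Choose such a point $\zeta$ with algebraic coordinates. Parametrizing the graph gives a *chart*

$$\gamma(t)=\zeta+\nu t+\cdots,\qquad\nu\ne0,$$

holomorphic and injective on a disc about $0$. A point $z$ near $\zeta$ lies on $\partial S$ exactly if $\gamma^{-1}(z)$ is real. Both $\gamma$ and $\gamma^{-1}$ are fixed algebraic functions, so they can be evaluated in polynomial time.

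If $S$ has interior points, the boundary of its interior is infinite, and we choose $\zeta$ on it. Exactly one side of the arc then belongs to $S$. We orient $\gamma$ so that $S$ is locally given by $\Im\gamma^{-1}(z)\ge0$. If $S$ is also symmetric, this arc is not a real segment, so $\zeta$ can be taken nonreal.

The following lemma shows that clusters of roots, unlike individual roots, have Lipschitz dependence on the coefficients.

**Lemma 1** *Let $\varphi,\psi,\chi$ be holomorphic on a closed disc of radius $r$. Suppose that $\psi\neq0$ and $|\varphi/\psi-1|\le e\le1/2$ on its boundary. Then $\varphi$ and $\psi$ have equally many zeros $\xi_i$ and $\xi_i'$ in the disc, and*

$$\Big|\sum\chi(\xi_i)-\sum\chi(\xi_i')\Big|\le2re\max|\chi'|.$$

*In particular, if $r,\chi,\chi'$ are $O(1)$ and there are polynomially many zeros, the monic polynomials with roots $\chi(\xi_i)$ and $\chi(\xi_i')$ differ by $O(e)$.*

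PROOF: By the residue theorem and integration by parts, the difference is $-\frac1{2\pi\mathbf i}\oint\chi'\log(\varphi/\psi)$, and $|\log(\varphi/\psi)|\le2e$. Taking $\chi=1$ counts the zeros. For the last claim, apply the bound to the powers of $\chi$ and use Newton's identities. □

**Lemma 2** *If all roots $\xi_i$ of $x^n+q_1x^{n-1}+q_2x^{n-2}+\cdots$ satisfy $\Im\xi_i\ge-\mu$, where $\mu\ge0$, then*

$$\sum|\xi_i|^2\le|q_1|^2+2|q_2|+2(|q_1|+2n\mu)^2.$$

PROOF: (Compare lemma 2.8 in [6].) We have $\sum|\Im\xi_i|\le|q_1|+2n\mu$ and $\sum|\xi_i|^2=\Re(q_1^2-2q_2)+2\sum(\Im\xi_i)^2$. □

## 3 Stable Polynomials with Prescribed Leading Coefficients

We first work in the upper half-plane. The following example shows how stability can force a binary choice.

**Example 1** *For $b,s>0$ and real $t$, let*

$$P(v)=v^3-4b^2v+t,\qquad Q(v)=tv-2b^2v^2-b^4=vP(v)-(v^2-b^2)^2. \tag{2}$$

*If a polynomial $\Pi$ has all its roots $\xi_i$ in the closed upper half-plane, then for real $v$*

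$$\Im\big(\Pi'(v)\overline{\Pi(v)}\big)=\sum_i\Im\xi_i\,\Big|\frac{\Pi(v)}{v-\xi_i}\Big|^2\ge0. \tag{3}$$

*For $\Pi=P+\mathbf isQ$, the left side is $s$ times*

$$PQ'-P'Q=(t-v^3-2b^2v)^2-(v^2-b^2)^2(v^2+4b^2). \tag{4}$$

*At the real solution of $v^3+2b^2v=t$, this is negative unless $v=\pm b$. So $P+\mathbf isQ$ can have all roots in the closed upper half-plane only if $t=\pm3b^3$.*

Given $d$ and $\mu$, we say that a monic $G$ of degree $n$ *matches* a monic $F$ of degree $n$ if their coefficients of $x^d,\dots,x^{n-1}$ differ by at most $\mu$.

**Theorem 2** *Let $n=40m$ and $d=3m-1$. For every instance of* PARTITION *there are a computable monic $F\in\mathbb C[x]$ of degree $n$ with $F=O(1)$, a positive $\mu=\Omega(1)$, and nonzero constants $c_1,\dots,c_m$ with the following properties.*

a) *One root of $F$ has $\Im x\le-\mu$, and the other $n-1$ have $\Im x\ge\mu$.*

b) *If $G$ matches $F$ and all its roots have $\Im x\ge-\mu$, then the numbers $\Re(G(j)/c_j)$ are nonzero and their signs form a solution. We call it the signature of $G$.*

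c) *Every solution is the signature of some $G=O(1)$ with $\deg(G-F)<d$, all of whose roots have $\Im x\ge\mu$.*

PROOF: The proof is given in appendix 8.1. □

The polynomial $F$ is a small perturbation of

$$x^{6m}\,(x-\mathbf i)^{26m}\,Y(x)\,\omega(x)^3,$$

where $Y$ has $5m$ simple negative roots. Each factor has one task:

- The cluster at $0$ forces $G-F$ to be small.
- The root at $\mathbf i$ makes the phase turn many times along the real axis.
- The roots of $Y$ are placed according to that phase. They force $G-F$ to be almost of the form $Ah$, where $A$ is a complex polynomial of our choice and $h$ is real of degree at most $m-2$.
- The triple roots reproduce example 1, leaving two possible values for each $h(j)$.

Relation (1) then becomes the equation $\sum\sigma_ja_j=0$.

## 4 The Nearest Stable Polynomial

**Theorem 3** *Let $S\ne\mathbb C$ be a locus with interior points, and fix $0<\epsilon<1$ and $1\le p\le\infty$. Given a monic $f\in\mathbb Q[\mathbf i][z]$ and a rational $r>0$ of total bit length $L$, it is NP-hard to distinguish the following cases.*

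a) *Some monic $g$ of the same degree, with all roots in the interior of $S$, has $\|f-g\|_p\le r$.*

b) *Every $g\in\mathbb C[z]$ of degree at most $\deg f$ with all roots in $S$, monic or not, has $\|f-g\|_p>2^{L^{1-\epsilon}}r$.*

*This holds even if exactly one root of $f$ lies outside $S$. For symmetric $S$ it also holds for real $f$ with exactly one conjugate pair outside $S$, and with real $g$ in case a).*

PROOF: Take $F,n,d,\mu$ from theorem 2. Let $k=n-d$, and let $\eta=2^{-4B}$ be the small parameter. For monic $G$ of degree $n$ put

$$G_\eta(z)=(\nu\eta)^n\,G\Big(\frac{z-\zeta}{\nu\eta}\Big).$$

A root $x$ of $G$ gives the root $z=\zeta+\nu\eta x$ of $G_\eta$. If $x=O(\eta^{-1/4})$, then $\gamma^{-1}(z)=\eta\,(x+O(\eta^{1/2}))$. For such $x$,

$$\Im x\ge\mu/2\ \Rightarrow\ z\in\operatorname{int}S,\qquad\Im x\le-\mu/2\ \Rightarrow\ z\notin S. \tag{5}$$

Let $f$ be a monic rational rounding of $F_\eta$ with error at most $\eta^{n+1}$, and let $r=\eta^{k+3/4}$. The rounding amounts to changing $F$ by $O(\eta)$. By theorem 2a and (5), exactly one root of $f$ lies outside $S$.

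If the instance has a solution, take $G$ from theorem 2c. All roots of $G_\eta$ are interior to $S$, and $G_\eta-f=O(\eta^{k+1})$. So a) holds.

Conversely, suppose that $g$ has all roots in $S$ and $\|f-g\|_p\le2^Br=\eta^{k+1/2}$. Apply lemma 1 on a fixed small circle about $\zeta$, on which $f=\Omega(1)$. It shows that $g$ has a monic factor $G_\eta$ of degree $n$ with $G_\eta-F_\eta=O(\eta^{k+1/2})$. The coefficient of $x^l$ in $G-F$ is therefore $O(\eta^{l-d+1/2})$, so $G$ matches $F$.

Writing $G=\sum G_lx^l$, its roots are bounded by

$$2\max_{l<n}|G_l|^{1/(n-l)}=O(\eta^{-d/k})=O(\eta^{-1/4}).$$

By (5) they all have $\Im x>-\mu/2$. Theorem 2b now yields a solution.

Finally, $L$ is at most a constant times $n^2B$. Taking $B$ to be a sufficiently large polynomial in $\ell$ gives $B\ge L^{1-\epsilon}$.

For the real statement choose $\zeta$ nonreal, and use $f\bar f$ as input and $G_\eta\bar G_\eta$ as witness. The converse is unchanged if the circle about $\zeta$ avoids the real axis. □

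**Remarks:**

- The theorem covers Hurwitz and Schur stability, in the open or the closed sense, whether or not the leading coefficient may be perturbed.
- The roots of $f$ are bounded by a constant, and $B$ may be any sufficiently large polynomial. So the gap can also be made larger than $(2+\|f\|)^{q(n)}$ for any fixed polynomial $q$.

## 5 The Nearest Polynomial with All Roots on a Curve

The previous construction needs roots in the interior of $S$. For curves, we instead minimize a linear functional over the real-rooted polynomials with given leading coefficients.

**Lemma 3** *Let $n=4m$, $d=2m-1$, and $\kappa=1/(2m\sum a_j)$. There are a monic $P_0=O(1)$ of degree $n$ with computable real roots, computable real weights $\lambda_j=O(1)$, and a positive $\mu=\Omega(1)$, such that $\Lambda(P)=\sum_j\lambda_j(P-P_0)(j)$ has the following properties.*

a) *If the instance has a solution, some real-rooted $P=O(1)$ with $\deg(P-P_0)<d$ has $\Lambda(P)=m(\kappa-12)$.*

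b) *Otherwise, every real-rooted $P$ that matches $P_0$ has $\Lambda(P)>m(2\kappa-12)$.*

PROOF: See appendix 8.2. □

**Theorem 4** *If $S$ is an infinite locus without interior points, then problem 1 is NP-hard, in both the complex and the real case.*

PROOF: Here $S=\partial S$. Take the data of lemma 3, let $k=n-d=2m+1$, and let $\eta$ be the small parameter. For $P=\prod(x-x_i)$ with real $x_i$ and $\eta x_i$ in the domain of the chart, put

$$P^\eta(z)=\prod_i\big(z-\gamma(\eta x_i)\big),\qquad c=\nu^n.$$

The real case needs an adjustment. If $S$ has infinitely many nonreal points, choose $\zeta$ nonreal, multiply $P^\eta$ by its conjugate, and multiply $c$ by $(\zeta-\bar\zeta)^n$. Otherwise $S$ contains a real interval, and we choose $\zeta$ inside it and $\gamma(t)=\zeta+t$.

Let $g_0=P_0^\eta$. On polynomials $q$ of degree less than $\deg g_0$, define the real-linear functional

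$$\mathcal L(q)=\Re\sum_j\frac{\lambda_j\,q(\gamma(\eta j))}{c\,\eta^n}.$$

If the roots of $P$ are $O(1)$, then $P^\eta(\gamma(\eta j))=c\eta^n(P(j)+O(\eta))$, and hence

$$\mathcal L(P^\eta-g_0)=\Lambda(P)+O(\eta). \tag{6}$$

Write $\mathcal L(q)=\Re\langle w,q\rangle$, where $w=O(\eta^{-n})$ has degree less than $\deg g_0$ and is real in the real case. Put $e=\eta^{2k+1}=\eta^{n+3}$ and $f=g_0-ew/2$. For monic $g$ of the same degree,

$$\|g-f\|^2=\|g_0-f\|^2+e\,\Phi(g),\qquad\Phi(g)=\|g-g_0\|^2/e+\mathcal L(g-g_0).$$

Suppose that there is a solution, and take $P$ from lemma 3a. The polynomials $\eta^nP(t/\eta)$ and $\eta^nP_0(t/\eta)$ differ by $O(\eta^{k+1})$. Lemma 1 on a fixed circle, with $\chi=\gamma$, gives $P^\eta-g_0=O(\eta^{k+1})$. Therefore

$$\Phi(P^\eta)=m(\kappa-12)+O(\eta).$$

Suppose that there is no solution. Let $g$ be a nearest admissible polynomial, which exists because $S$ is closed, and let $D=\|g-g_0\|$. Since $g_0$ is admissible, $\Phi(g)\le0$. Hence $D\le e\|w\|=O(\eta^3)$.

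Apply lemma 1 on a fixed circle about $\zeta$, with $\chi=\gamma^{-1}$. It shows that $g=P^\eta$ for a real-rooted $P$, and that the coefficient of $x^{n-l}$ in $P-P_0$ is $O(D\eta^{-l})$. The cases $l=1,2$ and lemma 2 show that the roots of $P$ are $O(1)$.

So (6) applies and gives $\mathcal L(g-g_0)=O(1)$. Using $\Phi(g)\le0$ again, we get $D=O(\eta^{k+1/2})$. Thus $P$ matches $P_0$, and lemma 3b gives

$$\Phi(g)\ge m(2\kappa-12)-O(\eta).$$

The two cases are separated by a gap of at least $em\kappa/2$ in $\rho_S(f)^2$, around a computable threshold. Moreover $\rho_S(f)\le1$, and $\rho_S$ is 1-Lipschitz. So it suffices to round $f$ with error $e\eta$ and solve problem 1 with $\tau=e\eta$. □

The large gap of theorem 3 does not extend to all curves, unless P = NP. We show this for the real line by fitting the power sums of the roots one at a time.

For $x=(x_1\le\dots\le x_n)$ let $p_k(x)=\sum x_i^k$. For $1\le c<n$, *gap* $c$ is $x_{c+1}-x_c$. A set $B\subset\{1,\dots,n-1\}$ *supports* $x$ if all gaps outside $B$ vanish. It then cuts $x$ into $|B|+1$ constant blocks, which we number from the top.

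The *rank* of $c$ is the number of elements of $B$ greater than $c$. We call $B$ *even* if every $c\notin B$ has even rank, and *odd* if every $c\notin B$ has odd rank. These are the classical extremal patterns of [2, 8, 12]. We need their extremality with an error term.

**Lemma 4** *Let $x,y\in[-X,X]^n$, and let $B$ support $x$, with $|B|=k-2$. Put*

$$W=k(1+X)^k\sum_{l<k}|p_l(x)-p_l(y)|.$$

*If $B$ is even, then $p_k(x)\le p_k(y)+W$. If $B$ is odd, then $p_k(x)\ge p_k(y)-W$.*

PROOF: We use the sign-change argument familiar from moment theory. Let $z_1\ge\dots\ge z_{k-1}$ be the block values, and set $z_0=X$, $z_k=-X$. Gaps inside block $r$ have rank $r-1$. So the even-numbered blocks are singletons if $B$ is even, and the odd-numbered ones are singletons if $B$ is odd. Call these blocks light.

Let $\xi(t)=\#\{i:x_i\le t\}-\#\{i:y_i\le t\}$. If block $r$ is light, the interval $(z_{r+1},z_{r-1})$ contains at most one entry of $x$. The integer function $\xi$ thus cannot pass there from a negative to a positive value. Choose $u_r\in[z_{r+1},z_{r-1}]$ with $\xi\ge0$ on $(z_{r+1},u_r)$ and $\xi\le0$ on $(u_r,z_{r-1})$. For the other blocks put $u_r=z_r$. Note also that $\xi\ge0$ above $z_1$ and $\xi\le0$ below $z_{k-1}$.

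Define $\Psi$ by $\Psi'=k\prod(t-u_r)$ and $\Psi(0)=0$. Almost everywhere, $\Psi'\xi\ge0$ if $B$ is even and $\Psi'\xi\le0$ if $B$ is odd. Now

$$\sum\Psi(y_i)-\sum\Psi(x_i)=\int\Psi'\xi\,dt,$$

and $\Psi$ is monic of degree $k$ with coefficients bounded by $k(1+X)^k$. □

For $k$ blocks with values $z_1>\dots>z_k$ and sizes $n_r$, consider the flow

$$\frac{dz_r}{dt}=\frac1{k\,n_r\prod_{r'\ne r}(z_r-z_{r'})}. \tag{7}$$

By Lagrange's formula, it preserves $p_1,\dots,p_{k-1}$ and raises $p_k$ at unit speed. Neighboring blocks move in opposite directions. Gaps in $B$ of even rank grow, and those of odd rank shrink.

**Algorithm P:**

P1: Compute the power sums $\pi_1,\dots,\pi_n$ of the complex roots of $f$. Set all $x_i=\pi_1/n$ and $B=\emptyset$.

P2: For $k=2,\dots,n$ perform the following round.

P2.1: Add the smallest $c\notin B$ to $B$, and open that gap.

P2.2: While $p_k(x)<\pi_k$, follow (7). When a gap $c\in B$ of odd rank closes, look for the smallest $c'>c$ outside $B$. If it exists, exchange $c$ for $c'$ and open $c'$. Otherwise keep $B$ and end the round.

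P3: Return $g=\prod(z-x_i)$.

The exchange rule is modeled on Gale's evenness condition for cyclic polytopes.

**Theorem 5** *There is a fixed polynomial $q$ with the following property. Given a monic $f\in\mathbb Q[z]$ of degree $n$ and a rational $\tau>0$, algorithm P can be run in deterministic polynomial time so that it returns a real-rooted $g$ with*

$$\|f-g\|\le(2+\|f\|)^{q(n)}\rho_{\mathbb R}(f)+\tau.$$

PROOF: The implementation and its analysis are given in appendix 8.3. □

## 6 Extensions and Generalizations

### 6.1 Real Hurwitz Completions

Debus, Riener, and Schabert [6, section 3.2] ask whether the real polynomials with fixed leading coefficients and all roots in the closed left half-plane always form a connected set. A symmetric form of theorem 2 shows that they do not.

**Theorem 6** *Given a monic $f\in\mathbb Q[z]$ and an integer $d'$, it is NP-hard to decide whether $f+\delta$ is Hurwitz for some real $\delta$ of degree less than $d'$. For every even $m\ge4$ there is an instance of degree $80m$ for which these Hurwitz polynomials form at least $\binom m{m/2}$ connected components. Both claims hold for the open and for the closed left half-plane.*

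PROOF: Write $q^\#(x)=\bar q(-x)$. The substitution $x=-\mathbf iz$ turns polynomials with $q^\#=q$ into real ones, and the upper half-plane into the left one. Take $F,n,d$ from theorem 2, a large integer $N=1/\eta$, and a monic rational rounding $\hat F=F+O(\eta)$. Put

$$H_1(x)=\hat F(x-N),\qquad H=H_1H_1^\#,\qquad f(z)=H(-\mathbf iz),\qquad d'=2d.$$

For $u=O(1)$ we have $H(N+u)=(2N)^n(F(u)+O(\eta))$.

By Hermite interpolation at $\pm N$, each $\delta\in\mathbb C[u]$ of degree less than $d$ determines a unique $\Delta=\Delta^\#$ of degree less than $2d$ with $\Delta(N+u)\equiv(2N)^n\delta(u)\pmod{u^d}$. If $\delta=O(1)$, interpolation at $\pm1$ shows that the polynomial $\Delta(Nx)/(2N)^n$ is $O(N^{d-1})$. This bounds the higher Taylor coefficients at $N$, and gives

$$\Delta(N+u)=(2N)^n(\delta(u)+O(\eta))\qquad\text{for }u=O(1). \tag{8}$$

Given a solution, take $\delta=G-F$ from theorem 2c. By (8) and lemma 1, $H+\Delta$ has a monic factor $G(u)+O(\eta)$ in the variable $u=x-N$. This factor has the same signature as $G$, and its roots lie in the open upper half-plane. The other $n$ roots are their mirror images.

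Conversely, let $\Delta=\Delta^\#$ have degree less than $2d$, and let all roots $x_i$ of $H+\Delta$ have $\Im x_i\ge0$. Their first four power sums are those of $H$, so

$$\sum\Im x_i=O(1),\qquad\sum x_i^2=O(N^2),\qquad\sum(x_i^2-N^2)^2=O(N^2).$$

The first two bounds give $x_i=O(N)$ and $\Im(x_i^2)=O(N)$. The real part of the third then gives $x_i^2-N^2=O(N)$, that is, $x_i=\pm N+O(1)$.

By symmetry, $n$ roots lie near $N$. Let $G(u)$ be their monic polynomial in $u=x-N$. Then $\Delta(N+u)/(2N)^n=G(u)-F(u)+O(\eta)$ for $u=O(1)$. Hence $\delta=O(1)$, and (8) shows that $G$ matches $F$.

By theorem 2b, $G$ has a signature, and it is a solution. Since $G$ depends continuously on $\Delta$, the signature is constant on each component. Taking all $a_j=1$ gives the stated count. □

### 6.2 Other Curves

**Theorem 7** *Let $S$ be the nonempty compact zero set of a polynomial in $\mathbb Q[\Re z,\Im z]$ whose gradient does not vanish on $S$, such as the unit circle. In the complex case, given $f$ and $\tau$ as in problem 1, one can compute in polynomial time (to any prescribed precision) $n$ points of $S$ whose monic polynomial $g$ satisfies*

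$$\|f-g\|\le2^{q(n)}\rho_S(f)+\tau,$$

*where the polynomial $q$ depends only on $S$.*

PROOF: In this proof $O$ and $\Omega$ hide factors $2^{\pm\mathrm{poly}(n)}$. Let $\rho=\rho_S(f)$. It suffices to reach distance $O(\rho+\tau)$ for small $\tau$. After numerical factorization, we may assume that the roots of $f$ are known Gaussian rationals.

By compactness there are finitely many charts and a constant $r_0$ with this property: every disc of radius at most $r_0$ that meets $S$ is mapped by some $\gamma^{-1}$ into the inner half of the disc on which $\gamma$ is defined, with the points of $S$ going to the real points.

Choose $r=10^{-l}r_0$, $l\le n^2$, such that no distance between roots lies in $(r/10,r]$. Being within $r/10$ is then an equivalence relation on the roots. Draw a disc of radius $r/3$ about one root from each class. These discs are disjoint, and $f=\Omega(1)$ on their boundaries.

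Suppose that $\rho\le2^{-q_1(n)}$ for a sufficiently large polynomial $q_1$. By lemma 1, an optimal polynomial has as many roots in each disc as $f$ has, so each disc meets $S$. For each disc, form the monic polynomial whose roots are the images under $\gamma^{-1}$ of the roots of $f$ in that disc. By lemma 1 it is within $O(\rho)$ of a real-rooted polynomial, and so is its real part.

Theorem 5, applied to a rounding of that real part, finds a real-rooted polynomial within $O(\rho+\tau)$. Map its roots back by $\gamma$, and multiply over all discs. Lemma 1 again gives distance $O(\rho+\tau)$ from $f$.

If instead $\rho>2^{-q_1(n)}$, then $(z-\zeta)^n$ with a fixed $\zeta\in S$ has distance at most $\rho+O(1)=O(\rho)$, because $S$ is bounded. We attempt both constructions and return the better valid result. □

## 7 Conclusions and Future Directions

In the $l^2$-norm, constraining all roots is NP-hard for every locus other than a finite set or the whole plane. For Hurwitz and Schur stability, the cheapest way to move a root out of the domain can be found efficiently [9]. The cheapest way to bring a single root back, while keeping the others inside, cannot even be approximated efficiently unless P = NP. The real line and compact nonsingular curves lie in between: the optimum is hard to compute, but an error bound linear in the optimum can be attained.

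Several questions remain open. The factors in theorems 5 and 7 are large, and we do not know whether a factor polynomial in $n$ is possible. The proof of theorem 4 uses the inner product, so it does not cover the $l^\infty$-norm. Finally, our hard instances have exponentially small distances, and say nothing about additive errors of size $\|f\|/\mathrm{poly}(n)$.

## 8 Appendix

### 8.1 Proof of Theorem 2

**The multiplier.** Let $R=(x-\mathbf i)^{26m}$. We choose $A\in\mathbb Q[\mathbf i][x]$ of degree $2m$, coprime to $\bar A$, such that

$$A(j)=R(j),\qquad A'(j)=R'(j)+\mathbf iR(j)\qquad(1\le j\le m).$$

To do so, let $A_0$ be the Hermite interpolant of degree less than $2m$, and try $A=A_0+(t+\mathbf i)\omega^2$ for $t=0,\dots,2m$. The polynomial $\Im A$ has degree $2m$ and does not depend on $t$. No root of $\omega$ is a common root of $\Re A$ and $\Im A$, since $A(j)\ne0$. Every other root of $\Im A$ is a root of $\Re A$ for at most one $t$. So one of the choices works. Note that

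$$(A/R)(j+u)=1+\mathbf iu+O(u^2)\qquad(|u|\le1/2). \tag{9}$$

**The simple roots.** By coprimality, $A$ has no real root. Along the negative axis, the argument of $R$ changes by $13m\pi$ and that of $A$ by at most $2m\pi$. So there are $5m$ points $y_1<\dots<y_{5m}<0$ at which $A/R$ is real and positive.

These points are roots of the nonzero rational polynomial $\Im(A\bar R)$. Hence they are computable, of size $O(1)$, and $\Omega(1)$ apart from each other and from $0$. Also $A(y_l)=\Omega(1)$. Put

$$Y=\prod_l(x-y_l),\qquad F_0=x^{6m}RY\omega^3,\qquad C_j=F_0/(x-j)^3,\qquad c_j=C_j(j).$$

The number $K_j=c_j/R(j)=j^{6m}Y(j)\omega'(j)^3$ is real and has the sign of $\omega'(j)$. Define $b_j>0$ by $b_j^3=a_j\omega'(j)/K_j$.

**The perturbation.** Let $\theta$ be the small parameter, $s=\theta^{6m}$, and $\mu=s^6$. Let $F_1=F_0+E$, where $E$ is the Hermite interpolant of degree less than $21m$ defined by

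$$\begin{aligned}
&(x-\mathbf i\theta)^{6m}\ \text{ divides }\ F_0+E,\\
&E(y_l)=-\mathbf is^5F_0'(y_l),\qquad E'(y_l)=0,\\
&(E/C_j)(j+u)\equiv-4b_j^2s^2u-\mathbf i\big(2b_j^2s^2u^2+(b_j^4-\theta)s^4\big)\pmod{u^5}.
\end{aligned}$$

All prescribed values are $O(\theta)$, and the nodes are $\Omega(1)$ apart. So $E=O(\theta)$, and $F_1$ is monic of degree $40m$.

**Two local formulas.** Let $G=F_1+\Delta$, and suppose that $D=\|\Delta\|+s^3$ is $O(\theta)$. Then $G(y_l)=O(D)$ and $G'(y_l)=F_0'(y_l)+O(D)$, with $F_0'(y_l)=\Omega(1)$. Comparing $G$ with its linear part shows that it has a root

$$y_l+\mathbf is^5-\Delta(y_l)/F_0'(y_l)+O(D^2). \tag{10}$$

Next, suppose that $G=F_1+s^3Ah+O(s^5)$, where $h=O(1)$ is real of degree less than $m$. The rational function $hR/C_j$ is real. Let $t_j=h(j)/K_j$ and $t_j'$ be its value and derivative at $j$. By (9) and the definition of $E$, for $v=O(1)$,

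$$\frac{G(j+sv)}{s^3C_j(j+sv)}=P_j(v)+st_j'v+\mathbf is\,(Q_j(v)+\theta)+O(s^2), \tag{11}$$

where $P_j,Q_j$ are the polynomials (2) with $b=b_j$ and $t=t_j$. By (1),

$$\deg h\le m-2\iff\sum_ja_jt_j/b_j^3=0. \tag{12}$$

In that case $\deg Ah<d$.

**Existence of stable completions.** Let $G=F_1+s^3Ah$ with real $h=O(1)$. We locate all $40m$ roots.

- On $|x-\mathbf i|=1/2$ we have $F_0=\Omega(1)$ and $G-F_0=O(\theta)$. So this circle encloses $26m$ roots.
- The quotient $F_1/(x-\mathbf i\theta)^{6m}$ is $F_0/x^{6m}+O(\theta)$. On $|x-\mathbf i\theta|=\theta/2$ we thus have $F_1=\Omega(s)$, while $G-F_1=O(s^3)$. So this circle encloses $6m$ roots.
- Since $A(y_l)/F_0'(y_l)$ is real, the $5m$ roots (10) have imaginary part $s^5+O(s^6)$.
- The remaining $3m$ roots are described by (11).

By (2) and (11), a real root $v_0$ of $P_j$ with $P_j'(v_0)=\Omega(1)$ gives a root of $G$ near $j$ with imaginary part

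$$s^2\,\frac{(v_0^2-b_j^2)^2-\theta}{P_j'(v_0)}+O(s^3). \tag{13}$$

Let $t_j=3\sigma_jb_j^3$ with $\sigma_j=\pm1$. The roots of $P_j$ are $\sigma_jb_j$, where $P_j'=-b_j^2$, and $\sigma_jb_j(-1\pm\sqrt{13})/2$, where $P_j'>0$. At all three, (13) is positive and $\Omega(s^2\theta)$.

If $\sigma$ is a solution, (12) shows that these values $t_j$ come from an $h$ of degree at most $m-2$. All roots of $G$ then have $\Im x\ge\mu$. Also $G(j)/c_j=s^3(t_j+O(s))$, so the signature is $\sigma$.

**Definition of $F$, and parts a) and c).** Order the instance so that $a_m$ is smallest. Let $F=F_1+s^3Ah_0$, where $h_0$ has the values

$$t_j=3b_j^3\quad(j<m),\qquad t_m=-3b_m^3\,\frac{a_1+\dots+a_{m-1}}{a_m}\le-6b_m^3.$$

By (12), $\deg(F-F_1)<d$. So the preceding argument proves c).

That argument also locates all roots of $F$ except the three near $m$. The cubic $P_m$ has a real root $v_0>2.5\,b_m$, at which (13) is positive and $\Omega(s^2)$. Its other two roots have imaginary parts $\pm(3v_0^2/4-4b_m^2)^{1/2}$, which are $\Omega(1)$. By (11) they give one root of $F$ on each side of the real axis, at distance $\Omega(s)$ from it. This proves a).

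**Part b).** Let $G$ match $F$ and have all roots in $\Im x\ge-\mu$. Write $G-F_1=\Delta=\delta+O(\mu)$ with $\deg\delta<d$, and let $D=\|\Delta\|+s^3$.

*Step 1: $D=O(\theta)$.* By lemma 2, the roots of $G$ are $O(1)$. By the Gauss–Lucas theorem [15], the roots $\xi$ of $G^{(l)}$, $l<n$, are also $O(1)$ and have $\Im\xi\ge-\mu$. At $x_0=-\mathbf i\theta$,

$$\Im\frac{G^{(l+1)}(x_0)}{G^{(l)}(x_0)}=\sum_\xi\frac{\theta+\Im\xi}{|x_0-\xi|^2}=\Omega(\theta).$$

The root of order $6m$ of $F_1$ at $\mathbf i\theta$ gives $G^{(d)}(x_0)=F_1^{(d)}(x_0)+O(\mu)=O(\theta^{6m-d})$. Descending in $l$, we obtain $G^{(l)}(x_0)=O(\theta^{6m-2d})=O(\theta^2)$ for all $l<d$. The same bound holds for $F_1^{(l)}(x_0)$. Hence $\delta=O(\theta^2)$.

*Step 2: $\delta$ is almost a real multiple of $A$.* Let $e_l=\Im(\delta(y_l)/F_0'(y_l))$. The root (10) has $\Im x\ge-\mu$, and $s^5\le D^{5/3}$. So each $e_l$ is bounded *above* by $O(D^{5/3})$.

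The real polynomial $T=\Im(\delta\bar A)$ has degree at most $5m-2$. Therefore

$$0=\sum_l\frac{T(y_l)}{Y'(y_l)}=\sum_lw_le_l,\qquad w_l=\overline{A(y_l)}\,R(y_l)\,y_l^{6m}\,\omega(y_l)^3.$$

The $w_l$ are real, all have sign $(-1)^m$, and are both $O(1)$ and $\Omega(1)$. So the one-sided bounds imply $e_l=O(D^{5/3})$. Interpolation gives $T=O(D^{5/3})$.

Since $A$ and $\bar A$ are coprime, the kernel of the real-linear map $\delta\mapsto T$ consists of the products $A\tilde h$ with $\tilde h$ real of degree at most $m-2$. The map has a rational matrix of polynomial bit size, so its nonzero singular values are $\Omega(1)$. Hence, for such an $\tilde h$,

$$\delta=A\tilde h+O(D^{5/3}). \tag{14}$$

*Step 3: $D=O(s^3)$.* Both $G$ and $F_1$ have exactly three roots in $|x-j|<1/2$. By (11) with $h=0$, those of $F_1$ are $j+O(s)$. By lemma 1, the cubic in $u=x-j$ formed from those of $G$ is

$$u^3+O(s+D)\,u^2+O(s^2+D)\,u+\cdots.$$

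By lemma 2, its roots satisfy $|u|^2=O(s^2+D)$. Thus $G(j)=O(s^3+D^{3/2})$.

As $F_1(j)=O(s^4)$, the same bound holds for $\delta(j)$, and by (14) for $\tilde h(j)$. Interpolation and (14) now give $D=O(s^3+D^{3/2})$. By step 1 the last term can be absorbed into the left side, so $D=O(s^3)$. Consequently $G=F_1+s^3Ah+O(s^5)$, with real $h=O(1)$ of degree at most $m-2$.

*Step 4: the signs.* Formula (11) now applies. Use lemma 1 on a sufficiently large circle of radius $O(1)$ in the $v$-plane. The three zeros of the left side of (11) have $\Im v\ge-s^5$. Shift them up by $s^5$, and let $\Pi$ be their monic polynomial. Then

$$\Pi=P_j+st_j'v+\mathbf is(Q_j+\theta)+O(s^2),$$

and all roots of $\Pi$ lie in the closed upper half-plane. Dividing (3) by $s$ gives $P_jQ_j'-P_j'Q_j\ge-O(\theta)$ at every real $v=O(1)$.

Take the real $v$ with $v^3+2b_j^2v=t_j$. By (4), $v=\sigma_jb_j+O(\theta^{1/2})$ for some sign $\sigma_j$. Hence $t_j=3\sigma_jb_j^3+O(\theta^{1/2})$. By (12), the integer $\sum\sigma_ja_j$ is $O(\theta^{1/2})$, and so it vanishes. Finally, $G(j)/c_j=s^3(t_j+O(s))$ has a nonzero real part of sign $\sigma_j$. □

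### 8.2 Proof of Lemma 3

Let $s$ be the small parameter and $\mu=s^5$. Define $b_j>0$ by $b_j^3=a_j/\omega'(j)^2$, and put

$$P_0=\prod_j\big((x-j)^2-3s^2b_j^2\big)^2,\qquad\lambda_j=\big(sb_j\omega'(j)\big)^{-4}.$$

Suppose that $P=P_0+\delta+O(\mu)$, where $\delta$ is real, $\deg\delta\le2m-2$, $\delta=O(s^3)$, and $\delta(j)=O(s^4)$ for all $j$. The numbers

$$\alpha_j=\lambda_j\delta(j),\qquad\beta_j=\lambda_jsb_j\delta'(j)=\frac{\delta'(j)}{s^3a_j\omega'(j)^2}$$

are then $O(1)$. For $v=O(1)$,

$$\lambda_jP(j+sb_jv)=(v^2-3)^2+\beta_jv+\alpha_j+O(s). \tag{15}$$

The residues of $\delta/\omega^2$ sum to zero, and the residue at $j$ is $\delta'(j)/\omega'(j)^2+O(s^4)$. Hence

$$\sum_ja_j\beta_j=O(s). \tag{16}$$

**Part a).** Let $\sigma$ be a solution. By (1), there is an $h$ of degree at most $m-2$ with $h(j)=-(8-\kappa)\sigma_ja_j\omega'(j)$. Let $h_1$ have degree less than $m$ and satisfy $\lambda_js^4h_1(j)=\kappa-12$. Put

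$$P=P_0+s^3\omega h+s^4h_1.$$

Then $\Lambda(P)=m(\kappa-12)$. The right side of (15) is $q(\sigma_jv)+O(s)$, where

$$q(v)=(v+1)^3(v-3)+\kappa(v+1).$$

At the points $-2,\ -1-\sqrt\kappa/4,\ -1+\sqrt\kappa/4,\ 0,\ 4$, the values of $q$ alternate in sign and are $\Omega(1)$. So $P$ has four real roots near each $j$, and is real-rooted.

**Part b).** Let $P$ be real-rooted, with roots $x_i$, and let it match $P_0$. The first $2m+1$ power sums of $P$ and $P_0$ agree up to $O(\mu)$. Thus $\sum\omega(x_i)^2=O(s^2)$, and each root is within $O(s)$ of some $j$. Summing each Lagrange basis polynomial for $1,\dots,m$ over the roots shows that exactly four roots lie near each $j$.

It follows that $P(j)=O(s^4)$ and $P'(j)=O(s^3)$, as for $P_0$. By Hermite interpolation, the part $\delta$ of $P-P_0$ of degree less than $d$ meets the assumptions above. So (15) and (16) hold.

Up to $O(s)$, the left side of (15) is the real-rooted monic quartic formed from the four roots near $j$. Its discriminant is nonnegative. Computing the discriminant of the right side, with $e_j=\alpha_j+12$, gives

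$$256\,e_j^3-27\,(16e_j+\beta_j^2-64)^2\ge-O(s). \tag{17}$$

In particular, $e_j\ge-O(s^{1/3})$.

Suppose that $\Lambda(P)\le m(2\kappa-12)$. Then $\sum e_j\le2m\kappa+O(s)$, so $|e_j|\le3m\kappa$ for all $j$. Since $m\kappa\le1$, (17) gives $|\beta_j^2-64|\le65m\kappa$. Hence $|\beta_j-8\sigma_j|\le9m\kappa$ for suitable signs $\sigma_j$. By (16),

$$8\Big|\sum\sigma_ja_j\Big|\le9m\kappa\sum a_j+O(s)=4.5+O(s)<8.$$

So $\sigma$ is a solution. □

### 8.3 Proof of Theorem 5

Let $n\ge2$, $X=2n\|f\|$, and $\rho=\rho_{\mathbb R}(f)$. In this proof $O$ hides factors $X^{\mathrm{poly}(n)}$. It suffices to prove $\|f-g\|=O(\rho+\tau)$ when $\tau$ is a power of two below a suitable $X^{-\mathrm{poly}(n)}$.

**The exchanges.** The set $B$ is always even. Step P2.1 does not change the ranks of the remaining nonmembers. An exchange does not change them either, and the new nonmember $c$ passes from odd to even rank.

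Each exchange increases the sum of the elements of $B$, so a round has at most $n^2$ exchanges. If a round ends because no $c'$ exists, then all nonmembers lie below $c$, and $B\setminus\{c\}$ is odd.

**Finite precision.** To open gap $c$, add $2\tau$ to $x_{c+1},\dots,x_n$. Before each step along the flow, declare a gap in $B$ of odd rank closed if it is at most $\tau$. When such a gap leaves $B$, subtract its length from all entries above it. These operations leave the other gaps unchanged, and alter the power sums by $O(\tau)$.

For one step, let $v_r$ be the velocity (7), and let $g_r$ be the distance from $z_r$ to the nearest other block. On the complex polydisc with radii $g_r/(10n)$, each difference $z_r-z_{r'}$ has relative change at most $1/(5n)$. So each velocity has relative change at most $1/4$. The solution of (7) is therefore holomorphic, and stays in the polydisc, for

$$|t|\le T=\min_r\frac{g_r}{20n|v_r|}.$$

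Advance by $\min(T/2,\ \pi_k-p_k(x))$, and end the round if the second term is the minimum. Compute the new block values with error at most $\tau^2$ from the Taylor series of the solution, and round them to that precision. By Cauchy's estimate, a constant times $\log(X/\tau)$ terms suffice. They are obtained from (7) by rational power series arithmetic in polynomial time.

A full step moves the block that determines $T$ by at least $g_r/(60n)$. Its nearest neighbor moves in the opposite direction, so some gap has relative change at least $1/(60n)$.

Between exchanges, each gap is monotone up to rounding, and every gap in $B$ stays between $\tau/2$ and $2X$. The lower bound holds because only gaps larger than $\tau$ are allowed to shrink. The upper bound holds because $p_2(x)\le\max(\pi_2,\pi_1^2/n)+O(\tau)$ throughout, and the roots of $f$ are bounded by $\|f\|$. This keeps $x$ in $[-X,X]^n$.

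Hence at most a constant times $n^2\log(X/\tau)$ steps occur between exchanges. The total time is polynomial, and the rounding errors in each entry sum to less than $\tau/10$.

**The error.** Let $y$ be the root vector of a nearest real-rooted polynomial. That polynomial has norm at most $2\|f\|$, so $y\in[-X,X]^n$. By Newton's identities, $p_k(y)-\pi_k=O(\rho)$.

Up to errors $O(\tau)$, round $k$ ends in one of three states:

1. $p_k(x)=\pi_k$.
2. $p_k(x)\ge\pi_k$ from the start, and $x$ is supported by an even set of size $k-2$.
3. $p_k(x)\le\pi_k$, and $x$ is supported by an odd set of size $k-2$.

Later rounds change $p_1,\dots,p_k$ by $O(\tau)$. Let $E_k=|p_k(x)-\pi_k|$ for the final $x$. Then $E_1=O(\tau)$. In the first state $E_k=O(\tau)$, and in the other two, lemma 4 gives

$$E_k\le k(1+X)^k\sum_{l<k}E_l+O(\rho+\tau).$$

By induction, $E_k=O(\rho+\tau)$ for all $k\le n$. Newton's identities now give $\|f-g\|=O(\rho+\tau)$. □
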